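\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{cov}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\wh}{\widehat}

\title{A Short Proof of Efficiency for the Covariate-adjusted\\ Bradley-Terry Model with Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Li and Li that a cross-fitted one-step estimator of average Bradley-Terry strengths is asymptotically normal and semiparametric efficient under covariate shift, even when the model is misspecified. The proof rests on one identity: with secant slopes of the sigmoid in place of tangent slopes, the error in the strengths is exactly a bounded matrix times the error in the winning probabilities. The bias of the estimator is then an exact product of two errors. Exchanging truth and estimate in this product gives the efficiency bound. We need no derivatives of implicitly defined functions, no data fusion theory and no projection onto a tangent space. The same argument covers the correctly specified model. We also state the regularity conditions that the original theorem leaves implicit, and show that it fails without them.
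\end{abstract}

\section{Introduction}\label{sec:intro}

In the Bradley-Terry (BT) model \citep{bt1952}, the log odds that one player beats another is the difference of their strengths. When the players are large language models \citep{chiang2024}, the strengths vary with the prompt, and the prompts of interest may differ from those on which votes were collected. \citet{lili2025} address both issues. They project the winning probabilities onto the BT model at each covariate value, and average the resulting strengths over a target population. Their main result (their Theorem~5.1) gives an expansion of a one-step estimator of this average and shows that the estimator is efficient.

Their proof has three stages. They first find the efficient influence function (EIF) without covariate shift, by differentiating an implicitly defined function along submodels. They then transfer it to the two-sample problem through the data fusion theory of \citet{liluedtke2023}. Last, they bound the bias using a second-order Taylor expansion of the implicit function, whose remainder they take to be uniformly quadratic. Their companion result for a correctly specified model (their Theorem~5.4) requires a tangent space projection and a separate bias calculation.

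Several general theories treat nearby problems. \citet{farrell2020} and \citet{vdl2025} debias smooth functionals of nonparametric risk minimizers through the Hessian of the risk. \citet{frauen2026} give efficient estimators for the average of a differentiable function of the winning probabilities in a single population. \citet{chernozhukov2023} allow covariate shift for linear functionals of a regression. To reach the theorem of Li and Li along these lines, one still has to control the implicit function to second order and obtain the efficiency bound for two samples. \citet{zhang2025} study a correctly specified contextual BT model on large comparison graphs, including domain shift, using electrical networks.

In this work, we replace the three stages by one exact linearization. Subtracting the equations that define the true and the fitted strengths gives a linear system, and summing its rows across a cut of the comparison graph bounds its solution. The bias then has the product form familiar from linear functionals, and this one formula yields both the expansion and the EIF. The companion theorem follows by a change of weights. The conclusion is also slightly stronger: one of the four original remainder terms disappears, and the density ratio need not be bounded below.

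The individual tools are known. The linearization is the averaged-Hessian device of M-estimation. That weighted least squares operators are bounded uniformly in the weights is classical \citep{stewart1989}. For graphs it reflects the fact that a unit current sends at most one unit through any edge \citep{lyons2016}, and we prove the version we need. The product form of the bias is that of augmented inverse weighting \citep{robins1994,chernozhukov2023}, and we handle cross-fitting as in \citet{chernozhukov2018}. Reading the EIF off a second-order remainder follows \citet{kennedy2021}. Our contribution is the reduction of the theorem to these elementary steps.

\section{Problem formulation and estimand}\label{sec:setup}

There are $K$ players, and $\calA=\{(k,l):1\le k<l\le K\}$ is the set of pairs. We observe $N$ i.i.d.\ copies of $O=(S,X,SA,SY)\sim\PP$, with $p=\PP(S=1)\in(0,1)$. Given $S=1$, the triple $(X,A,Y)$ has law $P$, where $X$ is a covariate, $A\in\calA$, and $Y\in\{0,1\}$ indicates a win for the first player of the pair. Given $S=0$, the covariate has the target law $Q_X$. Write
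\[
m_a(x)=\EE_P[Y\mid A=a,X=x],\qquad \pi_a(x)=P(A=a\mid X=x),\qquad w=dQ_X/dP_X .
\]
We usually suppress $x$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\PP f$ for the mean of $f$, $\|f\|=(\PP|f|^2)^{1/2}$, and $P_N$ for the sample average. The sigmoid $\sigma(u)=1/(1+e^{-u})$ and its derivative act on vectors entrywise.

\subsection{The Kullback-Leibler projection in matrix form}

For $z=(z_2,\dots,z_K)$, set $z_1=0$ and define the comparison matrix $\Gamma$ by $(\Gamma z)_{(k,l)}=z_k-z_l$. The analyst fixes weights $\rho_a(x)\ge0$. For each $x$, the pairs of positive weight must connect all players, since otherwise the strengths are not determined. Put $B=\Gamma^\top\diag(\rho)$. The strengths $\theta(x)\in\RR^{K-1}$ are defined by
\begin{equation}\label{eq:ee}
B\,\sigma(\Gamma\theta)=B\,m .
\end{equation}
This says that $\theta$ is a stationary point of the strictly convex function $z\mapsto\sum_a\rho_a\{\log(1+e^{(\Gamma z)_a})-m_a(\Gamma z)_a\}$. Up to a constant, that function is the $\rho$-weighted Kullback-Leibler divergence between $m$ and $\sigma(\Gamma z)$. We do not assume that $m=\sigma(\Gamma\theta)$.

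\subsection{Estimand and identification}

\paragraph{Estimand.} The target is the vector of average strengths $\phi=\EE_{Q_X}[\theta(X)]$.

\paragraph{Identification.} Li and Li define the target winning probabilities $q_a$ through counterfactual outcomes $Y^a$. Their causal assumptions give $m_a=\EE_P[Y^a\mid A=a,X]=\EE_P[Y^a\mid X]=q_a$ and play no further role. Of their remaining assumptions we keep the following.

\begin{assumption}\label{as:overlap}
There are constants $\delta,c>0$ such that $\pi_a\ge\delta$ for all $a\in\calA$, $Q_X\ll P_X$, and $w\le c$.
\end{assumption}

\section{One-step estimation and an exact linearization}\label{sec:estimation}

\subsection{The one-step estimator}

For a vector $v\in\RR^{\calA}$ of positive slopes, define
\[
G(v)=\{B\diag(v)\Gamma\}^{-1}B .
\]
Let $J=G(\sigma'(\Gamma\theta))$, with columns $J_a$, and let $\alpha_a=wJ_a/\pi_a$. Define $D=D_1+D_0$, where
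\begin{equation}\label{eq:D}
D_1=\frac Sp\,\alpha_A(X)\{Y-m_A(X)\},\qquad D_0=\frac{1-S}{1-p}\,\{\theta(X)-\phi\}.
\end{equation}
Both terms have mean zero. That $D$ is the EIF will be part of our conclusion.

Split the sample into a fixed number of folds, independently of the data. For each fold, use the other folds to fit $\wh w$ and probabilities $\wh m,\wh\pi$. Solve \eqref{eq:ee} with $\wh m$ to get $\wh\theta$, and form $\wh J$ and $\wh\alpha$ by substitution. With $\bar S=P_NS$, the estimator is
\begin{equation}\label{eq:est}
\wh\phi=P_N\left[\frac S{\bar S}\,\wh\alpha_A(X)\{Y-\wh m_A(X)\}+\frac{1-S}{1-\bar S}\,\wh\theta(X)\right],
\end{equation}
where each observation is evaluated with the fits that exclude its fold.

These are the function $D_{\phi,f}$ and the estimator $\wh\phi_f$ of Li and Li. Their matrix $\Lambda$ has a column $\Lambda_{kl}=-\rho_{kl}\{B\diag(\sigma'(\Gamma\theta))\Gamma\}^{-1}e_k$ for each ordered pair with $k\ge2$, where $e_k$ is the unit vector of player $k$ and $\rho_{lk}=\rho_{kl}$. With $\Lambda_{1l}=0$, we have
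\begin{equation}\label{eq:lambda}
J_{(k,l)}=\Lambda_{lk}-\Lambda_{kl},
\end{equation}
so their correction term $-\Lambda\tau$ equals $J_A(Y-m_A)/\pi_A$.

\subsection{Secant slopes in place of tangent slopes}

The next two results are deterministic and concern a single value of $x$. They contain everything we use about the BT model. Proofs are in Appendix~\ref{app:proof}.

\begin{proposition}[Uniform bound on $G$]\label{prop:G}
Let $s>0$. On the set of $v$ with all entries at least $s$, the matrix $G(v)$ exists and
\[
|G(v)u|_\infty\le (K-1)\,|u|_\infty/s\qquad\text{for all }u\in\RR^{\calA}.
\]
Moreover, $G$ is Lipschitz on this set, with a constant depending only on $K$ and $s$.
\end{proposition}

The secant slopes of $\sigma$ between $\Gamma\theta$ and $\Gamma z$ are $\bar v(z)=\int_0^1\sigma'\{\Gamma\theta+\lambda\Gamma(z-\theta)\}\,d\lambda$. They satisfy
\begin{equation}\label{eq:secant}
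\sigma(\Gamma z)-\sigma(\Gamma\theta)=\diag(\bar v(z))\,\Gamma(z-\theta).
\end{equation}

\begin{proposition}[Exact linearization]\label{prop:lin}
Let $(\theta,m)$ and $(\wh\theta,\wh m)$ both satisfy \eqref{eq:ee}, and put $\bar J=G(\bar v(\wh\theta))$. Then
\begin{equation}\label{eq:lin}
\wh\theta-\theta=\bar J\,(\wh m-m).
\end{equation}
If $|\theta|,|\wh\theta|\le M$, then for a constant $C$ depending only on $K$ and $M$,
\[
|J|+|\bar J|+|\wh J|\le C,\qquad |\wh\theta-\theta|+|\bar J-J|+|\wh J-J|\le C\,|\wh m-m| .
\]
\end{proposition}

\subsection{The estimator under a correctly specified model}\label{sec:correct}

Suppose that $m=\sigma(\Gamma\theta)$ is known to hold, and that the fit has the form $\wh m=\sigma(\Gamma\wh\theta)$. Let $\gamma_a^\top$ be row $a$ of $\Gamma$. In \eqref{eq:D} and \eqref{eq:est}, replace $\alpha_a$ and $\wh\alpha_a$ by
\[
\alpha^*_a=wL^{-1}\gamma_a,\qquad L=\sum_{b\in\calA}\pi_bm_b(1-m_b)\gamma_b\gamma_b^\top,
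\]
and its plug-in estimate. Call the results $D^*$ and $\wh\phi^*$. They are $D^*_{cond,f}$ and $\wh\phi^*_{cond,f}$ in the notation of Li and Li. We omit their factor $I\{\pi_A(X)>0\}$, which equals one almost surely.

\section{Theoretical guarantees}\label{sec:theory}

The proof of Li and Li absorbs $\wh\Lambda$, $1/\wh\pi$ and the derivatives of the map $m\mapsto\theta$ into constants. We make this boundedness explicit.

\begin{assumption}\label{as:bounded}
There is a constant $M$ such that $|\theta|\le M$ and, with probability tending to one, the fits in every fold satisfy $|\wh\theta|\le M$ and $\wh\pi_a\ge1/M$ for all $a\in\calA$.
\end{assumption}

The bounds on $\theta$ and $\wh\theta$ hold whenever $\Lambda$ and $\wh\Lambda$ are bounded, and also whenever $m$ and $\wh m$ stay away from $0$ and $1$. Appendix~\ref{app:bounded} verifies this and shows that the theorem is false if the assumption is simply deleted. Taking each norm to be its maximum over the folds, define
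\[
r_m=\|\wh m-m\|,\qquad r=\|\wh m-m\|+\|\wh\pi-\pi\|+\|\wh w-w\| .
\]

\begin{theorem}[\textit{Efficiency under covariate shift}]\label{thm:main}
Under Assumptions~\ref{as:overlap} and~\ref{as:bounded}, whether or not the BT model holds, $D$ is the EIF of $\phi$ in the nonparametric model, and
\begin{equation}\label{eq:main}
\wh\phi-\phi=P_ND+O_\PP\big(r\,r_m+rN^{-1/2}+N^{-1}\big).
\end{equation}
If $r=o_\PP(1)$ and $r\,r_m=o_\PP(N^{-1/2})$, then
\[
\sqrt N(\wh\phi-\phi)\to_d\mathrm N(0,\cov_\PP(D)),
\]
and $\wh\phi$ is regular and attains the semiparametric efficiency bound.
\end{theorem}

\begin{remark}\label{rem:compare}
The remainder printed in Theorem~5.1 of \citet{lili2025} is $r\,r_m+\|\wh\Lambda-\Lambda\|\,r_m$. Suppose that $\wh m$ converges no faster than the parametric rate, that is, $N^{-1/2}=O_\PP(r_m)$. Then the last two terms in \eqref{eq:main} are $O_\PP(r\,r_m)$, and $r\,r_m=o_\PP(N^{-1/2})$ forces $r=o_\PP(1)$. Both of their conclusions therefore follow as printed, without the term in $\Lambda$. For faster $\wh m$, the printed statement can fail (Example~I in Appendix~\ref{app:bounded}). It then needs the sampling terms in \eqref{eq:main} and the consistency of $\wh\pi$ and $\wh w$. Li and Li ask for this consistency in the text after their theorem.
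\end{remark}

The same proof gives their result for the correctly specified model, to which Remark~\ref{rem:compare} also applies. Here only a connected set of pairs has to be observed.

\begin{theorem}[\textit{Efficiency under covariate shift and a correct BT model}]\label{thm:correct}
In the setting of Section~\ref{sec:correct}, let Assumptions~\ref{as:overlap} and~\ref{as:bounded} hold, with the lower bounds on $\pi_a$ and $\wh\pi_a$ required only on a fixed set $\calA_0$ of pairs that connects all players. Then the conclusions of Theorem~\ref{thm:main} hold for $\wh\phi^*$ and $D^*$, with efficiency relative to the model $m=\sigma(\Gamma\theta)$.
\end{theorem}

\section{Discussion and conclusion}

Although $\phi$ is a nonlinear and implicitly defined functional of the winning probabilities, identity \eqref{eq:lin} lets us analyze it like a linear one. The only trace of the nonlinearity is the difference between the secant matrix $\bar J$ and the tangent matrix $J$, which produces the term $r_m^2$ in the remainder. Misspecification costs nothing, because $m$ enters \eqref{eq:ee} only through $Bm$.

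Our constants do not depend on $\rho$, so the weights may be arbitrarily small and their support may vary with $x$. They do depend on $K$, and we make no claim for a growing number of players. Li and Li also study a second, marginal estimand, which we have not treated.

\appendix

\section{Proofs of the theoretical results}\label{app:proof}

We write $\lesssim$ for an inequality up to a constant depending only on $K,M,\delta,c,p$.

Efficiency has its standard meaning \citep[Section~25.3, Theorem~25.20 and Lemma~25.23]{vdv1998}. Consider smooth paths $\PP_t$ through $\PP$ whose scores $h$ form a linear space. Suppose that $\frac{d}{dt}\phi(\PP_t)|_{t=0}=\PP(Dh)$ along each path, and that the coordinates of $D$ lie in the closure of this space. Then $D$ is the EIF and $\cov_\PP(D)$ is the efficiency bound. Any estimator equal to $\phi+P_ND+o_\PP(N^{-1/2})$ is regular and attains the bound.

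\begin{proof}[Proof of Proposition~\ref{prop:G}]
Suppose that $B\diag(v)\Gamma z=Bu$. Sort the numbers $z_1=0,z_2,\dots,z_K$, and let $g>0$ be a gap between consecutive values. The gap splits the players into two groups. Let $\mathcal C$ be the set of pairs with one player in each group. Add up the equations of the group that does not contain player~1. Pairs inside the group cancel, leaving
\[
\sum_{a\in\mathcal C}\rho_av_a\,|(\Gamma z)_a|=\sum_{a\in\mathcal C}\pm\rho_au_a .
\]
The left side is at least $sg\sum_{\mathcal C}\rho_a$, and the right side is at most $|u|_\infty\sum_{\mathcal C}\rho_a$. By connectedness $\sum_{\mathcal C}\rho_a>0$, so $g\le|u|_\infty/s$. There are at most $K-1$ gaps, hence $|z|_\infty\le(K-1)|u|_\infty/s$. The case $u=0$ shows that $B\diag(v)\Gamma$ is invertible, and the general case is the stated bound. The Lipschitz property follows from this bound and the identity
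\[
G(v')-G(v)=G(v')\diag(v-v')\,\Gamma\,G(v).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
Take $z=\wh\theta$ in \eqref{eq:secant} and multiply by $B$. By \eqref{eq:ee}, the left side becomes $B(\wh m-m)$, which gives \eqref{eq:lin}. The slopes that define $J$, $\bar J$ and $\wh J$ are all at least $\sigma'(2M)$. Proposition~\ref{prop:G} therefore bounds the three matrices, and \eqref{eq:lin} gives $|\wh\theta-\theta|\lesssim|\wh m-m|$. Since $\sigma'$ and $G$ are Lipschitz, $|\bar J-J|+|\wh J-J|\lesssim|\wh\theta-\theta|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the bias.} Fix fits that satisfy the bounds in Assumption~\ref{as:bounded}, and put $\Delta=|\wh m-m|+|\wh\pi-\pi|+|\wh w-w|$. Since $\wh\alpha_a-\alpha_a=(\wh w-w)\wh J_a/\wh\pi_a+w(\wh J_a/\wh\pi_a-J_a/\pi_a)$, the definition of $\alpha$ and Proposition~\ref{prop:lin} give
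\begin{equation}\label{eq:alpha}
\pi_a\alpha_a=wJ_a,\qquad|\alpha_a|\lesssim1,\qquad|\wh\alpha_a-\alpha_a|\lesssim\Delta .
\end{equation}
Define $\wh D=\wh D_1+\wh D_0$ by \eqref{eq:D} with $\wh\alpha,\wh m,\wh\theta$ in place of $\alpha,m,\theta$, keeping the true $p$ and $\phi$. Then $|\wh D_j-D_j|\lesssim\Delta$ for $j=0,1$. Conditioning on $X$ and using \eqref{eq:lin},
\[
\PP\wh D=\EE_P\Big[w(\wh\theta-\theta)-\sum_a\pi_a\wh\alpha_a(\wh m_a-m_a)\Big]
=\sum_a\EE_P\big[(w\bar J_a-\pi_a\wh\alpha_a)(\wh m_a-m_a)\big].
\]
The first factor equals $w(\bar J_a-J_a)-\pi_a(\wh\alpha_a-\alpha_a)$, whose norm is $\lesssim\Delta$. By the Cauchy-Schwarz inequality and $\EE_P|f|^2\le\|f\|^2/p$,
\begin{equation}\label{eq:bias}
|\PP\wh D|\lesssim\|\Delta\|\,\|\wh m-m\| .
\end{equation}

\emph{Step 2: the expansion.} Given the other folds, the values of $\wh D_j-D_j$ on one fold are i.i.d.\ with mean $\PP\wh D_j$. When that fold's fits satisfy Assumption~\ref{as:bounded}, their second moment is $\lesssim\|\Delta\|^2\le r^2$. Chebyshev's inequality, applied conditionally in each fold, gives
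\[
P_N\wh D_j=P_ND_j+\operatorname{ave}(\PP\wh D_j)+O_\PP(rN^{-1/2}),\qquad j=0,1,
\]
where $\operatorname{ave}$ is the average over folds weighted by their sizes. In particular, $P_N\wh D_j=O_\PP(N^{-1/2}+r)$. By \eqref{eq:est} and $\bar S=p+O_\PP(N^{-1/2})$,
\begin{equation}\label{eq:ratio}
\wh\phi-\phi=\frac p{\bar S}P_N\wh D_1+\frac{1-p}{1-\bar S}P_N\wh D_0
=P_ND+\operatorname{ave}(\PP\wh D)+O_\PP(rN^{-1/2}+N^{-1}).
\end{equation}
Now \eqref{eq:bias} gives \eqref{eq:main}. As $D$ is bounded, the central limit theorem gives the normal limit under the stated rates.

\emph{Step 3: efficiency.} Let $h$ be bounded with $\PP h=0$, and let $d\PP_t=(1+th)\,d\PP$. This multiplies every marginal and conditional density by $1+O(t)$, uniformly. Hence $p_t,m_t,\pi_t,w_t$ are uniformly within $O(t)$ of $p,m,\pi,w$. By Proposition~\ref{prop:G}, for all small $t$ and every $x$, the map $z\mapsto\theta+G(\bar v(z))(m_t-m)$ is a contraction of the closed unit ball around $\theta$. By \eqref{eq:secant}, its fixed point $\theta_t$ solves \eqref{eq:ee} for $m_t$. So $\PP_t$ satisfies our assumptions with constants independent of $t$.

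Now apply \eqref{eq:bias} with $\PP_t$ as the truth and $(m,\pi,w)$ as the fits. It reads
\[
\frac p{p_t}\PP_tD_1+\frac{1-p}{1-p_t}\PP_tD_0+\phi-\phi(\PP_t)=O(t^2).
\]
Since $\PP_tD_j=t\,\PP(D_jh)$, we obtain
\begin{equation}\label{eq:path}
\phi(\PP_t)-\phi=t\,\PP(Dh)+O(t^2).
\end{equation}
The scores $h$ are dense in $L^2_0(\PP)$, which is the tangent space of the nonparametric model and contains the coordinates of $D$. Thus $D$ is the EIF, and $\wh\phi$ is efficient by Step~2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
Both $(\theta,m)$ and $(\wh\theta,\wh m)$ now satisfy \eqref{eq:ee} for every choice of $\rho$, so we may take $\rho=\pi$ in the analysis. Then $J_a=\pi_aL^{-1}\gamma_a$, and hence $\pi_a\alpha_a^*=wJ_a$. Both $L$ and $\wh L$ dominate a fixed positive multiple of $\sum_{a\in\calA_0}\gamma_a\gamma_a^\top$, which is positive definite by connectedness. Their inverses are therefore bounded, and $|\wh L^{-1}-L^{-1}|\lesssim|\wh L-L|\lesssim\Delta$. So $\alpha^*$ satisfies \eqref{eq:alpha}, which is all that Steps~1 and~2 use about $\alpha$.

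For Step~3, we perturb the two free components of the model. Tilt the law of $(S,X,SA)$ by $1+th_0$ and set $\theta_t=\theta+tg$, where $h_0$ and $g$ are bounded and $\PP h_0=0$. Then, uniformly,
\[
d\PP_t/d\PP=1+th+O(t^2),\qquad h=h_0+S\,\gamma_A^\top g(X)\{Y-m_A(X)\}.
\]
Applying \eqref{eq:bias} under $\PP_t$ gives \eqref{eq:path} for $D^*$ as before. The coordinate of $D^*$ for player $k$ is itself such a score, with $h_0=e_k^\top D_0$ and $g=wL^{-1}e_k/p$. Thus $D^*$ is the EIF.
\end{proof}

\section{Additional results on the regularity conditions}\label{app:bounded}

Nothing in this appendix is used in the proofs above. It compares our conditions with the statement of \citet{lili2025}.

\subsection{Sufficient conditions for bounded strengths}

The matrix $J\diag(\sigma'(\Gamma\theta))\Gamma$ is the identity, and the function $u\mapsto u\sigma'(u)$ is bounded. Applying this matrix to $\theta$ and using \eqref{eq:lambda}, we get, with constants depending only on $K$,
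\begin{equation}\label{eq:thetaJ}
|\theta|\lesssim|J|\lesssim|\Lambda|,\qquad\text{and likewise}\qquad|\wh\theta|\lesssim|\wh J|\lesssim|\wh\Lambda| .
\end{equation}
So bounded $\Lambda$ and $\wh\Lambda$ give bounded strengths.

Suppose instead that every $m_a$ lies in $[\epsilon,1-\epsilon]$. Summing \eqref{eq:ee} across a gap $g$ between the sorted strengths, as in the proof of Proposition~\ref{prop:G}, gives $\sigma(g)\le1-\epsilon$. Hence $|\theta|_\infty\le(K-1)\sigma^{-1}(1-\epsilon)$. The same holds for the fits.

\subsection{Unbounded fitted strengths}

If $\wh w$ is bounded, no bound on $\wh\theta$ is needed. The fourth remainder term of Li and Li then reappears.

\begin{proposition}[The four-term remainder]
Replace the condition $|\wh\theta|\le M$ in Assumption~\ref{as:bounded} by the conditions that $\wh\theta$ exists and $|\wh w|\le M$. Then Theorem~\ref{thm:main} holds with $r+\|\wh\Lambda-\Lambda\|$ in place of $r$.
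\end{proposition}

\begin{proof}
Let $\eta=|\wh J-J|$. Then $\eta\lesssim|\wh\Lambda-\Lambda|$ by \eqref{eq:lambda}, and $|\wh\theta|\lesssim1+\eta$ by \eqref{eq:thetaJ}. For Steps~1 and~2 it suffices to show that
\[
|\wh\theta-\theta|+|\bar J-J|+|\wh\alpha_a-\alpha_a|\lesssim\Delta+\eta .
\]
Where $\eta\le1$, the vector $\wh\theta$ is bounded and the earlier argument applies. Where $\eta>1$, the first and third terms are $\lesssim\eta$. Restricting the integral that defines $\bar v(\wh\theta)$ to $\lambda\le1/(1+|\wh\theta-\theta|)$ shows that its entries are at least $\sigma'(2M+2)/(1+|\wh\theta-\theta|)$. Proposition~\ref{prop:G} then gives $|\bar J|\lesssim\eta$, which bounds the second term. Step~3 does not involve the estimated nuisance functions.
\end{proof}

\subsection{Failure of the unqualified statement}

In each example $X$ is uniform on $(0,1)$ in both populations, $\rho$ and $\pi$ are uniform over pairs, and the fits are deterministic. Fits that are not mentioned are exact. The printed hypotheses of Theorem~5.1 of \citet{lili2025} on overlap and rates hold, but its conclusion fails.

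\medskip
\noindent\textbf{Example I: an inconsistent weight.} Let $m\equiv1/2$ and $\wh w\equiv2$. The printed remainder is zero. However, $\wh\phi-\phi=2(p/\bar S)P_ND$, whose limiting covariance is four times the bound.

\medskip
\noindent\textbf{Example II: unbounded strengths.} Let $K=2$ and $m(x)=x^{1/4}/2$. Then $\theta=\log\{(1-m)/m\}$ and $J=-1/\{m(1-m)\}$ are square integrable. Put $\epsilon=N^{-3/5}$, and let $\wh m=1-m$ on $(0,\epsilon)$ and $\wh m=m$ elsewhere. Then $\wh\Lambda=\Lambda$, and the printed remainder is at most $N^{-3/5}$. Yet
\[
\PP\wh D=\int_0^\epsilon\Big\{\frac{1-2m}{m(1-m)}-2\theta\Big\}\,dx\asymp\epsilon^{3/4}=N^{-9/20}.
\]
The norms $\|\wh D_j\|$ are bounded, so the first equality in \eqref{eq:ratio} gives $\wh\phi-\phi=\PP\wh D+O_\PP(N^{-1/2})$. Hence $\sqrt N(\wh\phi-\phi)$ diverges.

\medskip
\noindent\textbf{Example III: small fitted propensities.} Let $K=3$ and $m\equiv1/2$. On $(0,N^{-1/2})$, let $\wh\pi_{(1,2)}=N^{-2}$ and split the remaining mass equally between the other two pairs. Then $r\to0$ and the printed remainder is zero. But $\wh\phi$ contains on the order of $\sqrt N$ terms with independent symmetric signs and a common size of order $N$, so it is not consistent.

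\end{document}
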